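\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\title{\bf On Radiality of Infinite-Dimensional Differential-Algebraic Equations:
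A Square-Root Threshold for Regular Dissipative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a linear differential-algebraic equation (DAE) can be
decoupled into a semigroup part and a nilpotent part by a change of spaces that keeps
all forcing terms and all state variables. On Banach spaces this is possible exactly
when the step responses are continuous and exponentially bounded, apart from initial
impulses of bounded order. For regular dissipative Hamiltonian systems there is a sharp
threshold. Let $\alpha\in[0,1]$ be the order, relative to the reduced generator, of the
operator that reconstructs the algebraic variables. If $\alpha<1/2$, the system is radial
of degree at most one on suitable Hilbert spaces. If $\alpha>1/2$, it is not radial of any
degree on any Banach spaces of this kind. Both outcomes occur at $\alpha=1/2$. If the
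reduced generator comes from a sectorial form, coercivity on the consistent states is
necessary and sufficient. As an application, the linearized Navier-Stokes equations on a
bounded Lipschitz domain, with no-slip boundary conditions, have no radiality index on any
Banach spaces that admit all mean-zero test functions as divergence data and retain the
pressure as a distribution.
\end{abstract}

\section{Introduction}

Incompressible flows, poroelastic media and circuits with distributed elements are
described by evolution equations coupled to constraints. After linearization such a system
is a differential-algebraic equation (DAE)
\begin{equation}\label{dae}
 \frac{d}{dt}Ex(t)=Ax(t)+f(t),\qquad t\ge0,
\end{equation}
where $\cX$ and $\cZ$ are complex Hilbert spaces, $E\in\cL(\cX,\cZ)$, and
$A:D(A)\subset\cX\to\cZ$ is closed and densely defined. The forcing term $f$ stands for
controls, disturbances and residuals, and it may enter the constraints. In finite
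dimensions, the Weierstra\ss{} form splits a regular DAE into an ordinary differential
equation and a nilpotent part. Much of the control theory of DAEs starts from this splitting.

In infinite dimensions, the standard route to the splitting is the radiality theory of
Sviridyuk and Fedorov \cite{SF}, developed further in \cite{JM,EJM,EJMRT}. Radiality is a
Hille-Yosida-type condition. It depends on the norms and can fail in simple cases
\cite[Example 5.5]{EJMRT}. Solvability and partial decoupling have been obtained without it
\cite{RT,Tr,GR,MZ}. Recently, Alalabi, Bociu, Jacob and Morris \cite{ABJM} proved generation
theorems for dissipative systems whose pencil need not be surjective. They recover radiality
on suitably chosen spaces, provided that the algebraic variables are a \emph{bounded}
function of the dynamic variables. Their spaces leave no room for forcing in the constraints.
They ask whether the reconstruction operator may be unbounded, and which conditions lead to
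radiality of higher degree, with the Navier-Stokes equations as the motivating example.

The aim of this paper is to decide when suitable spaces exist. We fix a space $\cF$ of
forcing terms. The state space may be made smaller and the space $\cF$ larger, as long as no
forcing term and no corresponding solution is lost. We call the result a \emph{model} of the
system over $\cF$ (Definition \ref{def-model}). For general pencils, Theorem \ref{thm-general}
characterizes the existence of a model in Weierstra\ss{} form, of any given degree, through
the step responses.

Our main result concerns \emph{regular dissipative} systems. By this we mean that $\cZ=\cX$,
$E=E^*\ge0$, $A$ is dissipative and $E-A$ is bijective. The range of $E$ need not be closed.
Such a system has a reduced generator $A_0$, and an operator $J$ on $D(A_0)$ that reconstructs
the full state from the dynamic variable. Let
\begin{equation}\label{order}
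 \alpha:=\inf\bigl\{\theta\in[0,1]:\ \|Jy\|\le c\,\|(I-A_0)^\theta y\|
 \text{ for some $c$ and all }y\in D(A_0)\bigr\}.
\end{equation}
For $\cF=\cX$, Theorem \ref{thm-threshold} states the following.
\begin{itemize}
\item If $\alpha<1/2$, there is a model on Hilbert spaces that is in Weierstra\ss{} form and
radial of degree at most one.
\item If $\alpha>1/2$, no model on Banach spaces is radial, or even weakly radial, of any degree.
\end{itemize}
Two exact criteria also cover the case $\alpha=1/2$. Theorem \ref{thm-index} characterizes weak
radiality for all regular dissipative systems, and Theorem \ref{thm-forms} characterizes the
Weierstra\ss{} form when $A_0$ comes from a sectorial form. The linearized Navier-Stokes
equations with no-slip boundary conditions fail these criteria on every bounded Lipschitz
domain (Theorem \ref{thm-ns}).

We also treat the irregular systems of \cite{ABJM}, assuming $\ker E\cap\ker A=\{0\}$. For them
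a Weierstra\ss{} form of degree greater than one is never needed, and if the constraints are
not forced, then the boundedness of the reconstruction operator can be dropped altogether
(Theorem \ref{thm-degree}). Theorem \ref{thm-original} characterizes radiality on the original
state space when $\ran E$ is closed and contained in $\ran(E-A)$.

Several ideas in the proofs are borrowed. Shift realizations of transfer functions are classical
\cite{BB,Sa}, and so is changing the space in order to obtain a semigroup \cite{ANS}. The
reduction in Proposition \ref{prop-reduction} is a variant of those in \cite{ESV,GR,MZ,ABJM}.
The identity \eqref{energy} is a passivity balance of the kind studied in \cite{St}, and
positive realness was used in \cite[Theorem 3.3]{EJMRT} to bound the resolvent index. The
positive half of the threshold rests on Kato's theorem on fractional powers \cite{K61}.

Section \ref{sec-models} deals with general pencils and Section \ref{sec-diss} with possibly
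irregular dissipative systems. The threshold is proved in Section \ref{sec-threshold}, and the
Navier-Stokes equations are treated in Section \ref{sec-ns}.

\medskip
\noindent\textit{Notation.}
We write $\cL(X,Y)$ for the bounded operators, $X\hookrightarrow Y$ for a continuous embedding,
and $\mathbb C_+=\{s:\Re s>0\}$. Domains of closed operators carry the graph norm. The constant
$c$ may change from line to line. Boundedness of everywhere defined operators is often inferred
from the closed graph theorem without comment.

\section{Radiality on Suitable Spaces}\label{sec-models}

For a pencil $(E,A)$ between Banach spaces, let $\rho(E,A)$ be the set of $s$ for which $sE-A$
is boundedly invertible. The right and left resolvents are
\[
 R(s)=(sE-A)^{-1}E,\qquad L(s)=E(sE-A)^{-1}.
\]
Each is a \emph{pseudo-resolvent}, that is, a family satisfying $R(s)-R(t)=(t-s)R(s)R(t)$.

\begin{defn}
Let $p\ge0$ be an integer, and suppose that $\rho(E,A)$ contains all large real numbers.
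\begin{enumerate}
\item The pencil is \emph{$p$-radial} if there are $c$ and $\omega$ such that
$(\omega,\infty)\subset\rho(E,A)$ and
\[
 \max\bigl\{\|(R(s_0)\cdots R(s_p))^n\|,\ \|(L(s_0)\cdots L(s_p))^n\|\bigr\}
 \le c\prod_{k=0}^p(s_k-\omega)^{-n}
\]
for all $s_0,\dots,s_p>\omega$ and $n\ge1$. It is \emph{weakly $p$-radial} if this holds for
$n=1$, and \emph{weakly radial} if it is weakly $p$-radial for some $p$.
\item Bounded projections $\bP,\bQ$ \emph{reduce} the pencil if $\bQ E=E\bP$ and
$\bP(sE-A)^{-1}=(sE-A)^{-1}\bQ$ for one, and hence every, $s\in\rho(E,A)$.
\item The pencil is in \emph{Weierstra\ss{} form of degree $p$} if there are reducing projections
such that $R(s)^{p+1}=0$ on $\ker\bP$, while $R(s)|_{\ran\bP}$ and $L(s)|_{\ran\bQ}$ are the
resolvents of generators of $C_0$-semigroups.
\end{enumerate}
\end{defn}

Weak radiality is the existence of a radiality index in the sense of \cite{EJMRT}. A pencil in
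Weierstra\ss{} form of degree $p$ is $p$-radial: products of $p+1$ resolvents vanish on the
kernels of the projections, and the Hille-Yosida estimates hold on their ranges. On reflexive
spaces the converse holds as well \cite[Chapter 2]{SF}. As in \cite[Theorem 13]{ABJM}, we do not
require $E:\ran\bP\to\ran\bQ$ to be surjective. The degree is an upper bound and need not be minimal.

We return to system \eqref{dae}.

\begin{defn}
A Hilbert space $\cF\hookrightarrow\cZ$ is a \emph{forcing space} if, for all large real $s$,
the operator $sE-A$ is injective, $\cF\subset\ran(sE-A)$, and $E$ maps the closure of
$(sE-A)^{-1}\cF$ in $\cX$ into $\cF$.
\end{defn}

If $\rho(E,A)$ contains all large real numbers, then $\cZ$ is a forcing space. Smaller spaces
allow for irregular pencils. Put $H(s):=(sE-A)^{-1}|_{\cF}\in\cL(\cF,\cX)$. Then
\begin{equation}\label{resid}
 H(s)-H(t)=(t-s)H(s)EH(t).
\end{equation}
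Hence $H$ is continuous, $D_\cF:=H(s)\cF$ does not depend on $s$, and
$E\in\cL(\overline{D_\cF},\cF)$.

\begin{defn}\label{def-model}
A \emph{model} of $(E,A)$ over $\cF$ consists of Banach spaces
$\widehat\cX\hookrightarrow\cX$ and $\widehat\cZ\hookleftarrow\cF$, an operator
$\widehat E\in\cL(\widehat\cX,\widehat\cZ)$, and a closed, densely defined operator
$\widehat A$ from $\widehat\cX$ to $\widehat\cZ$, such that $D_\cF\subset D(\widehat A)$ and
\[
 \widehat E=E,\qquad \widehat A=A\qquad\text{on }D_\cF .
\]
It is a \emph{Hilbert model} if both spaces are Hilbert spaces.
\end{defn}

In a model, $(s\widehat E-\widehat A)^{-1}f=H(s)f$ for $f\in\cF$ and all large real
$s\in\rho(\widehat E,\widehat A)$. The next lemma therefore gives an obstruction to radiality
that no change of spaces can remove.

\begin{lemma}\label{lem-poly}
Let a pencil $(E,A)$ between Banach spaces be weakly $p$-radial with constants $c,\omega$, and
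let $\sigma>\omega$. Then there is an operator polynomial $P$ of degree at most $p$ such that
\[
 \|(sE-A)^{-1}-P(s)\|\le c\,\|(\sigma E-A)^{-1}\|,\qquad s\ge\sigma .
\]
\end{lemma}

\begin{proof}
After a translation, $\omega=0$. Let $\kappa$ be the right-hand side, and put
$\varphi(s)=R(s)(\sigma E-A)^{-1}$. By the resolvent identity, the divided differences of
$\varphi$ are
\[
 \varphi[s_0,\dots,s_q]=(-1)^qR(s_0)\cdots R(s_q)(\sigma E-A)^{-1}.
\]
Thus, for $q=p$,
\begin{equation}\label{divdiff}
 \|\varphi[s_0,\dots,s_q]\|\le\frac{\kappa}{s_0\cdots s_q},\qquad s_0,\dots,s_q>0.
\end{equation}

Suppose that an analytic function $\varphi$ satisfies \eqref{divdiff} for some $q\ge1$. For
$\mathbf s=(s_1,\dots,s_q)$ let $\Phi(\mathbf s)=\varphi[s_1,\dots,s_q]$. Since
$\partial_k\Phi(\mathbf s)=\varphi[s_k,s_1,\dots,s_q]$,
\[
 \Bigl\|\frac{d}{d\tau}\Phi(\tau\mathbf s)\Bigr\|\le\frac{q\kappa\,\tau^{-q-1}}{s_1\cdots s_q}.
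\]
So $a=\lim_{\tau\to\infty}\Phi(\tau\mathbf s)$ exists, and
$\|\Phi(\mathbf s)-a\|\le\kappa/(s_1\cdots s_q)$. The bound on $\partial_k\Phi$ also gives
$\Phi(\tau\mathbf s)-\Phi(\tau\mathbf s')=O(\tau^{-q})$, so $a$ does not depend on $\mathbf s$.
Therefore $\varphi(s)-as^{q-1}$ satisfies \eqref{divdiff} with $q-1$ in place of $q$.

After $p$ steps we have a polynomial $P_1$ of degree less than $p$ with
$\|\varphi(s)-P_1(s)\|\le\kappa/s$. The claim follows from
$(sE-A)^{-1}=(\sigma E-A)^{-1}-(s-\sigma)\varphi(s)$.
\end{proof}

In the other direction, a realization of $H$ on an unrelated space can be turned into a model.

\begin{lemma}\label{lem-model}
Let $\cF$ be a forcing space and let $r(s)$, for large real $s$, be a pseudo-resolvent on a
Banach space $\cY$. Suppose that, for large $s$,
\begin{equation}\label{realization}
 H(s)=P(s)+(s-\mu)\,C\,r(s)B,
\end{equation}
where $\mu\in\mathbb R$, $B\in\cL(\cF,\cY)$, $C\in\cL(\cY,\cX)$, and $P$ is a polynomial of
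degree at most $p$ with coefficients in $\cL(\cF,\cX)$.
\begin{enumerate}
\item If $\|r(s)\|\le c/s$, there is a weakly $p$-radial model.
\item If $r$ is the resolvent of the generator of a $C_0$-semigroup, there is a model in
Weierstra\ss{} form of degree $p$.
\end{enumerate}
If $\cY$ is a Hilbert space, these are Hilbert models.
\end{lemma}

\begin{proof}
Fix a large $\sigma>0$ and write $P(s)+CB=\sum_{k=0}^p(\sigma-s)^kC_k$. Let
$S(f_0,\dots,f_p)=(0,f_0,\dots,f_{p-1})$ on $\cF^{p+1}$. On $\cU=\cF^{p+1}\oplus\cY$ consider
the pseudo-resolvent
\[
 \mathsf R(s)=S\bigl(I+(s-\sigma)S\bigr)^{-1}\oplus r(s),\qquad s\ge\sigma,
\]
and define
\[
 \beta f=(f,0,\dots,0)\oplus\bigl((\sigma-\mu)r(\sigma)-I\bigr)Bf,\qquad
 \pi\bigl((f_k)\oplus y\bigr)=\sum_{k=0}^pC_kf_k+Cy .
\]
Put $\beta(s)=(I-(s-\sigma)\mathsf R(s))\beta$. Since $(I-(s-\sigma)r(s))r(\sigma)=r(s)$,
\[
 \beta(s)f=\bigl((\sigma-s)^kf\bigr)_{k=0}^p\oplus\bigl((s-\mu)r(s)-I\bigr)Bf,
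\]
and so $\pi\beta(s)=H(s)$. The resolvent identity gives
$\beta(s)-\beta(t)=(t-s)\mathsf R(s)\beta(t)$. Comparing with \eqref{resid}, and using continuity
at $t=s$, we obtain
\begin{equation}\label{intertwine}
 \pi\mathsf R(s)\beta(t)=H(s)E\pi\beta(t),\qquad s,t\ge\sigma.
\end{equation}

Let $\cU_1$ be the closed linear span of the spaces $\beta(t)\cF$, $t\ge\sigma$. It is invariant
under each $\mathsf R(s)$, and $\pi\cU_1\subset\overline{D_\cF}$. By \eqref{intertwine},
$\pi\mathsf R(s)=H(s)E\pi$ on $\cU_1$. Hence $\cU_2=\cU_1\cap\ker\pi$ is invariant too. Set
$\widehat\cX=\pi\cU_1$, with the norm of $\cU_1/\cU_2$. Then
$D_\cF\subset\widehat\cX\hookrightarrow\cX$, the subspace $D_\cF$ is dense in $\widehat\cX$, and
$\mathsf R(s)$ induces the operator $\widehat R(s)=H(s)E$ on $\widehat\cX$.

Let $\widehat\cZ$ be the completion of $\cF$ in the norm $\|H(\sigma)f\|_{\widehat\cX}$, which is
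at most $\|\beta f\|$. Then $H(\sigma)$ extends to an isometric isomorphism
$\widehat H:\widehat\cZ\to\widehat\cX$. The bounded operators
\[
 \widehat E=\widehat H^{-1}\widehat R(\sigma),\qquad \widehat A=\sigma\widehat E-\widehat H^{-1}
\]
agree with $E$ and $A$ on $D_\cF$, so they define a model. For $s\ge\sigma$, the operator
$s\widehat E-\widehat A=\widehat H^{-1}(I+(s-\sigma)\widehat R(\sigma))$ has the inverse
$(I-(s-\sigma)\widehat R(s))\widehat H$. Its right and left resolvents are $\widehat R(s)$ and
$\widehat H^{-1}\widehat R(s)\widehat H$.

A product of $p+1$ operators $\mathsf R(s_k)$ vanishes on $\cF^{p+1}$, and norm bounds pass to
$\cU_1/\cU_2$. This proves the first statement.

In the second case, $(s\mathsf R(s))^{p+1}$ converges strongly to the projection of $\cU$ onto
$\cY$. This projection therefore preserves $\cU_1$ and $\cU_2$, and induces a projection $\bP$ on
$\widehat\cX$. The closed subspaces $\cU_i\cap\cY$ are invariant under $r(s)$, and hence under
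the semigroup. The induced semigroup on $\ran\bP\cong(\cU_1\cap\cY)/(\cU_2\cap\cY)$ is strongly
continuous, and its generator has the resolvent $\widehat R(s)$. On $\ker\bP$ we have
$\widehat R(s)^{p+1}=0$. With $\bQ=\widehat H^{-1}\bP\widehat H$ we obtain the Weierstra\ss{} form.

Finally, both spaces of the model are isometric to $\cU_1/\cU_2$, which is a Hilbert space if
$\cY$ is.
\end{proof}

\begin{theorem}\label{thm-general}
Let $\cF$ be a forcing space and $p\ge0$. The following are equivalent.
\begin{enumerate}
\item There is a model over $\cF$ in Weierstra\ss{} form of degree $p$.
\item $H$ has a representation \eqref{realization} in which $\deg P\le p$ and $r(s)=(s-G)^{-1}$
for the generator $G$ of a $C_0$-semigroup on a Banach space $\cY$.
\item There is $\omega>0$ such that, for each $f\in\cF$,
\begin{equation}\label{step}
 \frac1sH(s)f=\sum_{k=0}^{p-1}s^ka_k+\int_0^\infty e^{-st}h(t)\,dt,\qquad s>\omega,
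\end{equation}
with some $a_k\in\cX$ and $h\in C([0,\infty);\cX)$ satisfying $e^{-\omega t}h(t)\to0$ as
$t\to\infty$.
\end{enumerate}
The model in (1) can be a Hilbert model if and only if $\cY$ in (2) can be a Hilbert space.
\end{theorem}

The left-hand side of \eqref{step} is the Laplace transform of the response of \eqref{dae},
starting from rest, to the constant forcing $f$. The $a_k$ are the coefficients of the impulses
at $t=0$.

\begin{proof}
Assume (1) and fix a large $\sigma$. The right resolvent $\widehat R$ of the model satisfies
$H(s)=H(\sigma)-(s-\sigma)\widehat R(s)H(\sigma)$. On $\ker\bP$,
$\widehat R(s)=\widehat R(\sigma)(I+(s-\sigma)\widehat R(\sigma))^{-1}$ is a polynomial of degree
less than $p$. Thus (2) holds with $\cY=\ran\bP$, $\mu=\sigma$, $B=\bP H(\sigma)$ and $Cy=-y$.
The converse is Lemma \ref{lem-model}. Both arguments preserve Hilbert spaces.

Assume (2), and let $k(t)=Ce^{tG}Bf$. Then (3) holds, for large $\omega$, with
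\[
 h(t)=P(0)f+k(t)-\mu\int_0^tk(\tau)\,d\tau .
\]

Assume (3). Let $\cY$ be the space of all functions $h$ as in (3), with the norm
$\sup_te^{-\omega t}\|h(t)\|$. Let $G$ generate the left shift on $\cY$, and put $Ch=h(0)$.
The $a_k$ and $h$ in \eqref{step} are determined by $f$. By the closed graph theorem, the maps
$f\mapsto a_k$ and $B:f\mapsto h$ are bounded. Since $C(s-G)^{-1}h$ is the Laplace transform of
$h$, we obtain (2) with $\mu=0$.
\end{proof}

\section{Dissipative Systems}\label{sec-diss}

From now on $\cZ=\cX$ and $E=E^*\ge0$. The systems $\frac{d}{dt}Ex=AQx$ of \cite{ABJM}, with $Q$
invertible and $Q^*E\ge0$, take this form after multiplication by $Q^*$. Define
\[
 \Gamma:=E^{1/2},\qquad D:=\{x\in D(A):Ax\in\ran\Gamma\},\qquad \cX_0:=\overline{\Gamma D},
\]
and let $P_0$ be the orthogonal projection onto $\cX_0$. We assume the following.
\begin{enumerate}
\item[(H1)] $A$ is dissipative on $D$.
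\item[(H2)] $\ker E\cap\ker A=\{0\}$.
\item[(H3)] $\cF\hookrightarrow\cX$ is a Hilbert space with $\Gamma\cX_0\subset\cF\subset\ran(E-A)$,
and $E$ maps the closure of $(E-A)^{-1}\cF$ into $\cF$.
\end{enumerate}
A regular dissipative system satisfies these assumptions with $\cF=\cX$. At the other extreme,
(H3) holds for $\cF=\Gamma\cX_0$, normed by $\|\Gamma z\|_\cF=\|z\|$, as soon as
$\Gamma\cX_0\subset\ran(E-A)$. If $\ran E$ is closed, this inclusion and (H1) are the range and
dissipativity conditions of \cite[Theorem 19]{ABJM}. The choice $\cF=\Gamma\cX_0$ means that the
constraints are not forced.

\begin{proposition}\label{prop-reduction}
Assume (H1)--(H3). Then $\cF$ is a forcing space, and $H(s)$ is defined for all $s>0$. There are
a generator $A_0$ of a contraction semigroup on $\cX_0$ and an operator $J\in\cL(D(A_0),\cX)$ such that
\begin{equation}\label{J}
 \ran J=\{x\in D(A):Ax\in\Gamma\cX_0\}\subset D_\cF,\qquad \Gamma Jy=y,\qquad AJy=\Gamma A_0y .
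\end{equation}
Put $\Lambda=I-A_0$, $H_1=H(1)$, and
\[
 K=P_0\Gamma H_1,\qquad N=(I-P_0)\Gamma H_1,\qquad M=-H_1\Gamma N,\qquad K_s=\Lambda(s-A_0)^{-1}K .
\]
The last four operators are bounded from $\cF$ to $\cX$, and
\begin{align}
 &\Gamma H_1\Gamma z=\Lambda^{-1}P_0z\quad\text{if }\Gamma z\in\cF,\qquad
 \Gamma M=0,\qquad AM=\Gamma N,\label{basic}\\
 &H(s)=H_1+(s-1)M-(s-1)J(s-A_0)^{-1}K,\qquad \Gamma H(s)=N+K_s .\label{formula}
\end{align}
In particular, $H(s)f/s\to Mf$ as $s\to\infty$, for every $f\in\cF$.
\end{proposition}

\begin{proof}
If $s>0$ and $(sE-A)x=0$, then $x\in D$ and $s\|\Gamma x\|^2\le0$. So $Ex=Ax=0$, and $x=0$ by (H2).

Let $\Gamma z\in\cF$ and $x=H_1\Gamma z$. Then $x\in D$, so $\Gamma x\in\cX_0$, and (H1) gives
\begin{equation}\label{accretive}
 \|\Gamma x\|^2\le\Re\langle(E-A)x,x\rangle=\Re\langle z,\Gamma x\rangle .
\end{equation}
In particular, $\Gamma x=0$ if $z\perp\cX_0$.

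We claim that $T=\Gamma H_1\Gamma\in\cL(\cX_0)$ is injective. Let $z\in\cX_0$ and $Tz=0$, so that
$\Gamma x=0$ and $Ax=-\Gamma z$. For $x'\in D$ with $Ax'=\Gamma z'$ and every $\lambda\in\mathbb C$,
\[
 0\ge\Re\langle A(x'+\lambda x),x'+\lambda x\rangle=\Re\langle z'-\lambda z,\Gamma x'\rangle .
\]
Hence $z\perp\Gamma D$, that is, $z=0$.

Define $A_0=I-T^{-1}$ on $\ran T$. It is dissipative by \eqref{accretive}, and $I-A_0$ is
surjective. By the Lumer-Phillips theorem it generates a contraction semigroup. The operator
$J=H_1\Gamma\Lambda$ maps into $D_\cF$ and satisfies the two identities in \eqref{J}. If
$Ax=\Gamma z$ with $z\in\cX_0$, then $x=J\Lambda^{-1}(\Gamma x-z)$, which identifies $\ran J$.

The first identity in \eqref{basic} has now been shown for $z\in\cX_0$ and for $z\perp\cX_0$.
It applies to $z=Nf$, because $\Gamma Nf=EH_1f-\Gamma Kf\in\cF$. This gives $\Gamma M=0$, and
then $AM=\Gamma N$.

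Let $x_s\in H_1\cF$ be the right-hand side of the first formula in \eqref{formula}, applied to
$f\in\cF$. Then
\[
 (sE-A)x_s=f+(s-1)\Gamma(K+N)f-(s-1)\Gamma Nf-(s-1)\Gamma Kf=f .
\]
Thus $\cF$ is a forcing space and the first formula holds. The second follows by applying
$\Gamma$. The limit holds because $(s-A_0)^{-1}Kf\to0$ in $D(A_0)$.
\end{proof}

We call $J$ the \emph{reconstruction operator} and $\ran J$ the space of \emph{consistent states}.
If $E$ is an orthogonal projection, then $Jy=y+A_ay$ in the notation of \cite{ABJM}. Note that
$M=0$ if and only if $\Gamma D_\cF\subset\cX_0$, that is, if no hidden constraint is forced.

\begin{theorem}\label{thm-degree}
Assume (H1)--(H3).
\begin{enumerate}
\item If there is a weakly radial model, then $\sup_{s\ge1}\|H(s)-sM\|<\infty$.
\item If there is a model in Weierstra\ss{} form, then there is one of degree $1$. In that case
there is one of degree $0$ if and only if $M=0$.
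\item Let $\cY$ be a Hilbert space with $D(A_0)\hookrightarrow\cY\hookrightarrow\cX_0$, on which
$e^{tA_0}$ restricts to a $C_0$-semigroup. If $K\cF\subset\cY$ and $J$ has a bounded extension
to $\cY$, then there is a Hilbert model in Weierstra\ss{} form of degree $1$.
\item If $\cF=\Gamma\cX_0$, there is always a Hilbert model in Weierstra\ss{} form of degree $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $H$ differs from a polynomial $P$ by a function that is bounded for large $s$.
Since $H(s)/s\to M$ strongly, $P(s)=sM+P(0)$. Statement (1) now follows from Lemma \ref{lem-poly},
and statement (2) from Theorem \ref{thm-general}.

Under the assumptions of (3), formula \eqref{formula} is a representation \eqref{realization} on
$\cY$, with $\mu=1$, $B=K$ and $C=-J$. So Lemma \ref{lem-model} applies. In (4), $N=0$ and
$K\cF=D(A_0)$ by \eqref{basic}. We can therefore take $\cY=D(A_0)$ and $p=0$.
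\end{proof}

\begin{rem}
Statement (4) gives the conclusion of \cite[Theorems 16 and 20]{ABJM}, radiality on suitable
Hilbert spaces, without bounded reconstruction and without closed range. In the situation of (3),
formula \eqref{formula} is the transfer function of the decoupled system
\[
 \dot y=A_0y+\Lambda Kf,\qquad x=Jy+(H_1-JK-M)f+M\dot f .
\]
Here $y(t)\in\cY$, and the differential equation is read in the extrapolation space of $\cY$.
\end{rem}

\subsection{The Original State Space}

Suppose that $\ran E$ is closed and $\ran E\subset\ran(E-A)$. Then $\ran\Gamma=\ran E$, and (H3)
holds for $\cF=\ran(E-A)$ with the norm $(\|f\|^2+\|H_1f\|^2)^{1/2}$. Regarded as a pencil from
$\cX$ to $\cF$, the pair $(E,A)$ has $(0,\infty)$ in its resolvent set. For a regular dissipative
system, this is the original pencil.

\begin{theorem}\label{thm-original}
Assume (H1) and (H2), and let $\ran E$ be closed and contained in $\cF=\ran(E-A)$. For the pencil
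$(E,A)$ from $\cX$ to $\cF$, the following are equivalent.
\begin{enumerate}
\item It is weakly radial.
\item It has reducing projections such that $R(1)$ is nilpotent on $\ker\bP$ and
$E:\ran\bP\to\ran\bQ$ is bijective.
\item It is in Weierstra\ss{} form of degree $1$.
\item $J$ has a bounded extension to $\cX_0$, and $K\cF\subset D(A_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{J} and \eqref{basic}, $H(s)\Gamma y=J(s-A_0)^{-1}y$ for $y\in\cX_0$, and
$H(s)\Gamma N=-M$. Together with \eqref{formula} this gives
\begin{align}
 R(s)^nx&=J(s-A_0)^{-n}y &&\text{if }\Gamma x=y\in\cX_0,\ n\ge1,\label{Rn}\\
 L(s)^nf&=\Gamma\Lambda(s-A_0)^{-n}Kf &&\text{if }f\in\cF,\ n\ge2,\label{Ln}
\end{align}
and $L(s)f=\Gamma(Nf+K_sf)$. Since $\ran\Gamma$ is closed, $\Gamma$ is bounded below on it, and
every $y\in\cX_0$ equals $\Gamma x$ for some $x$ with $\|x\|\le c\|y\|$.

(1)$\Rightarrow$(4). Let the pencil be weakly $p$-radial and put $n=p+1$. For $y\in D(A_0)$ we
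have $s^n(s-A_0)^{-n}y\to y$ in $D(A_0)$. So \eqref{Rn} and the estimate for $R$ give
$\|Jy\|\le c\|y\|$. The estimate for $L$ shows that $\Lambda s^n(s-A_0)^{-n}Kf$ stays bounded as
$s\to\infty$; for $n=1$ we use that $Nf\perp\cX_0$. Since the graph of $\Lambda$ is weakly closed,
$Kf\in D(A_0)$.

(2)$\Rightarrow$(4). Choose $n\ge2$ with $R(1)^n=0$ on $\ker\bP$. By \eqref{Rn},
$JD(A_0^n)\subset\ran\bP$. Hence $\|Jy\|\le c\|\Gamma y\|_\cF\le c\|y\|$ on the core $D(A_0^n)$.
Since $H_1L(1)^n=R(1)^nH_1$, we have $L(1)^n=0$ on $\ker\bQ$, and so $K=0$ there by \eqref{Ln}.
Next, $R(1)\ran\bP=H_1\ran\bQ=\bP D(A)$ is dense in $\ran\bP$, and $\Gamma R(1)$ maps into $\cX_0$
by \eqref{basic}. Thus $\ran\bQ=E\ran\bP\subset\Gamma\cX_0$, and $K$ maps this space into $D(A_0)$.

(4)$\Rightarrow$(2),(3). Put $\bP=JP_0\Gamma$ and $\bQ=\Gamma\Lambda K$. Since $\Gamma J=I$ and
$\Lambda K\Gamma=P_0$, these are bounded projections onto $J\cX_0$ and $\Gamma\cX_0$. They reduce
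the pencil, because
\[
 \bQ E=\Gamma P_0\Gamma=E\bP,\qquad H_1\bQ=JK=\bP H_1 .
\]
The operators $J$ and $\Gamma$ identify both ranges with $\cX_0$, and there the pencil becomes
$(I,A_0)$. If $\bP x=0$, then $\Gamma R(1)x=\Lambda^{-1}P_0\Gamma x=0$, so $R(1)^2x=0$.

Finally, (3) implies (1).
\end{proof}

For this class of systems, Theorem \ref{thm-original} provides a converse to
\cite[Theorem 3.3]{EJM}, where the splitting is derived from the existence of a radiality index.

\section{The Square-Root Threshold}\label{sec-threshold}

So far $J$ and $K$ have played independent roles. They become linked when the forced solutions
are dissipative too, so we add one assumption.
\begin{enumerate}
\item[(H4)] $A$ is dissipative on $D_\cF$.
\end{enumerate}
For $\cF=\cX$, assumptions (H1)--(H4) say exactly that the system is regular dissipative. By (H4),
\[
 \dd(x,x'):=-\tfrac12\bigl(\langle Ax,x'\rangle+\langle x,Ax'\rangle\bigr)
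\]
is a nonnegative Hermitian form on $D_\cF$, and so it satisfies the Cauchy-Schwarz inequality.
We write $\dd(x)=\dd(x,x)$. By \eqref{J} and \eqref{basic},
\begin{equation}\label{dJ}
 \dd(Mf)=0,\qquad \|y\|^2+\dd(Jy)=\Re\langle\Lambda y,y\rangle\le\|y\|\,\|\Lambda y\| .
\end{equation}
Formula \eqref{formula} extends $H$ analytically to $\mathbb C_+$, where the identities
$(sE-A)H(s)f=f$ and $\Gamma H(s)=N+K_s$ remain valid.

\begin{lemma}
Assume (H1)--(H4). For $f\in\cF$, $y\in D(A_0)$ and
$g_f(s):=\Re\langle(H(s)-sM)f,f\rangle$, we have $\langle Mf,f\rangle=\|Nf\|^2$ and
\begin{align}
 g_f(s)&=\Re s\,\|K_sf\|^2+\dd(H(s)f), && s\in\mathbb C_+,\label{energy}\\
 \langle f,Jy\rangle&=\langle K_sf,(s+A_0)y\rangle+2\,\dd(H(s)f,Jy), && s>0.\label{cross}
\end{align}
\end{lemma}

\begin{proof}
Let $x=H(s)f$. For $x'\in D_\cF$, the definition of $\dd$ gives
\[
 \langle f,x'\rangle=s\langle\Gamma x,\Gamma x'\rangle+\langle x,Ax'\rangle+2\,\dd(x,x').
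\]
Recall that $\Gamma x=Nf+K_sf$, where $Nf\perp\cX_0$ and $K_sf\in\cX_0$. The choice $x'=Jy$ yields
\eqref{cross}. The choice $x'=Mf$ yields $\langle f,Mf\rangle=\|Nf\|^2$, because $\dd(x,Mf)=0$
by \eqref{dJ}. Finally, $\Re\langle f,x\rangle=\Re s\,(\|Nf\|^2+\|K_sf\|^2)+\dd(x)$, which gives
\eqref{energy}.
\end{proof}

The operator $\Lambda$ is maximal accretive, with $\|(t+\Lambda)^{-1}\|\le(1+t)^{-1}$ and
$\|\Lambda(t+\Lambda)^{-1}\|\le1$ for $t\ge0$. We use the following standard facts on its
fractional powers \cite[Chapters 3, 6 and 7]{Ha}. For $0<\theta<1$, the space $D(\Lambda)$ is a
core for $\Lambda^\theta$, and $(\Lambda^\theta)^*=(\Lambda^*)^\theta$. For $z\in D(\Lambda)$,
the moment inequality $\|\Lambda^{1/2}z\|^2\le c\|z\|\|\Lambda z\|$ holds, and
\begin{equation}\label{powers}
 \Lambda^{\theta}z=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{\theta-1}\Lambda(t+\Lambda)^{-1}z\,dt,
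 \qquad
 \Lambda^{-\theta}z=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{-\theta}(t+\Lambda)^{-1}z\,dt .
\end{equation}

\begin{proposition}[Kato {\cite[Theorem 1.1]{K61}}]\label{prop-kato}
If $\Lambda$ is a closed maximal accretive operator in a Hilbert space, then
$D(\Lambda^\theta)=D((\Lambda^*)^\theta)$ for $0\le\theta<1/2$.
\end{proposition}

\begin{theorem}\label{thm-threshold}
Assume (H1)--(H4), and let $\alpha$ be the order \eqref{order} of the reconstruction operator.
\begin{enumerate}
\item If $\alpha<1/2$, there is a Hilbert model over $\cF$ in Weierstra\ss{} form of degree $1$.
More precisely, Theorem \ref{thm-degree}(3) applies with $\cY=D(\Lambda^\theta)$ for every
$\theta\in(\alpha,1/2)$.
\item If $\cF=\cX$ and there is a weakly radial model, then
\begin{equation}\label{mult}
 \|Jy\|^2\le c\,\|y\|\,\|\Lambda y\|,\qquad y\in D(A_0),
\end{equation}
and $\alpha\le1/2$.
\end{enumerate}
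\end{theorem}

\begin{proof}
(1) Let $\alpha<\theta<1/2$. The semigroup restricts to a $C_0$-semigroup on
$\cY=D(\Lambda^\theta)$, and $J$ extends boundedly to $\cY$. It remains to show that
$Kf\in\cY$ for every $f\in\cF$.

By the moment inequality, \eqref{mult} holds. At $s=1$, identity \eqref{cross} reads
\begin{equation}\label{cross1}
 \langle Kf,\Lambda y\rangle=2\langle Kf,y\rangle+2\,\dd(H_1f,Jy)-\langle f,Jy\rangle .
\end{equation}
Using \eqref{dJ}, \eqref{mult} and $\|y\|\le\|\Lambda y\|$, we find a constant $c_f$ with
\[
 |\langle Kf,\Lambda y\rangle|\le c_f\|y\|^{1/2}\|\Lambda y\|^{1/2},\qquad y\in D(\Lambda).
\]
For $y=(t+\Lambda)^{-1}z$ this gives
$|\langle Kf,\Lambda(t+\Lambda)^{-1}z\rangle|\le c_f(1+t)^{-1/2}\|z\|$. By \eqref{powers},
\[
 |\langle Kf,\Lambda^\theta z\rangle|\le c_f\|z\|\int_0^\infty t^{\theta-1}(1+t)^{-1/2}\,dt,
 \qquad z\in D(\Lambda).
\]
The integral is finite since $0<\theta<1/2$. Hence $Kf\in D((\Lambda^*)^\theta)$, and this space
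equals $\cY$ by Proposition \ref{prop-kato}.

(2) By Theorem \ref{thm-degree}(1), $g_f(s)\le c\|f\|^2$ for all $f\in\cX$ and $s\ge1$. Both
terms on the right of \eqref{energy} are nonnegative, so
\[
 \|K_sf\|\le cs^{-1/2}\|f\|,\qquad \dd(H(s)f)\le c\|f\|^2 .
\]
Insert these bounds and \eqref{dJ} in \eqref{cross}, and take the supremum over $\|f\|\le1$:
\[
 \|Jy\|\le cs^{-1/2}\bigl((s+1)\|y\|+\|\Lambda y\|\bigr)+c\|y\|^{1/2}\|\Lambda y\|^{1/2}.
\]
The choice $s=\|\Lambda y\|/\|y\|\ge1$ proves \eqref{mult}.

It follows that $\|J(t+\Lambda)^{-1}\|\le c(1+t)^{-1/2}$. Let $1/2<\theta<1$ and $z\in D(\Lambda)$.
The second integral in \eqref{powers} converges in $D(\Lambda)$, so
\[
 \|J\Lambda^{-\theta}z\|\le c\|z\|\int_0^\infty t^{-\theta}(1+t)^{-1/2}\,dt\le c\|z\| .
\]
Thus $\|Jy\|\le c\|\Lambda^\theta y\|$ on $D(\Lambda^{1+\theta})$, and by density on $D(\Lambda)$.
Therefore $\alpha\le1/2$.
\end{proof}

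For regular dissipative systems, the necessary condition of Theorem \ref{thm-degree}(1) is also
sufficient.

\begin{theorem}\label{thm-index}
A regular dissipative system has a weakly radial model over $\cX$ if and only if
\[
 \sup_{s\ge1}\|(sE-A)^{-1}-sM\|<\infty .
\]
In that case it has a weakly $1$-radial model over $\cX$.
\end{theorem}

\begin{proof}
Only sufficiency remains to be shown. Let $\Phi(s)=H(s)-sM$ be bounded on $[1,\infty)$. By
\eqref{energy}, $\varphi(s)=\langle\Phi(s)f,f\rangle$ has nonnegative real part on $\mathbb C_+$.
Carath\'eodory's inequality on the disc $|z-s|<s$ gives
\[
 |\varphi(z)-\varphi(s)|\le2\Re\varphi(s),\qquad |z-s|\le s/2,\quad s\ge1 .
\]
By polarization, $\Phi$ is bounded on $1+\Sigma$, where
$\Sigma=\{\zeta:|\Im\zeta|<\tfrac12\Re\zeta\}$.

Let $\cY$ be the space of bounded analytic functions $h:\Sigma\to\cX$, with the supremum norm.
For $\tau>0$ define
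\[
 (r_\tau h)(\zeta)=\frac{h(\tau)}{\tau}-\frac{h(\zeta)-h(\tau)}{\zeta-\tau}.
\]
Under the substitution $h(\zeta)=\zeta u(\zeta)$, this is the map $u\mapsto-u[\tau,\zeta]$, so
$r_\tau$ satisfies the resolvent identity. The disc $|\zeta-\tau|\le\tau/3$ lies in $\Sigma$.
A direct estimate outside this disc and the maximum principle inside it give $\|r_\tau\|\le7/\tau$.

Let $Ch$ be the weak limit of $(h(n))_{n\ge1}$ along a fixed free ultrafilter. Then
$C\in\cL(\cY,\cX)$ and $Cr_\tau h=h(\tau)/\tau$. With $Bf=\Phi(1+\cdot)f$ we obtain
\[
 H(s)=sM+(s-1)\,C\,r_{s-1}B,\qquad s>1 .
\]
The result follows from Lemma \ref{lem-model}(1).
\end{proof}

\subsection{Sesquilinear Forms}

Suppose now that the reduced generator satisfies the sector condition
\begin{equation}\label{sector}
 |\Im\langle\Lambda y,y\rangle|\le c\,\Re\langle\Lambda y,y\rangle,\qquad y\in D(A_0).
\end{equation}
Then the completion $V$ of $D(A_0)$ in the norm $\|y\|_V^2=\Re\langle\Lambda y,y\rangle$ is a
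Hilbert space embedded in $\cX_0$. It carries a continuous coercive form $\ell$ with
$\ell(y,w)=\langle\Lambda y,w\rangle$ for $y\in D(A_0)$ and $w\in V$; see \cite[Chapter VI]{Kbook}.

\begin{lemma}\label{lem-forms}
Assume (H1)--(H4) and \eqref{sector}, and let $f\in\cF$.
\begin{enumerate}
\item If $\liminf_{s\to\infty}g_f(s)<\infty$, then $Kf\in V$.
\item $Kf\in V$ if and only if $y\mapsto\langle Jy,f\rangle$ is bounded for the norm of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The vectors $v_s=(s-1)(s-A_0)^{-1}Kf$ converge to $Kf$ in $\cX_0$. By \eqref{formula},
$Jv_s=H_1f-H(s)f+(s-1)Mf$. Hence \eqref{dJ} and \eqref{energy} give, for $s\ge1$,
\[
 \|v_s\|_V^2=\|v_s\|^2+\dd(Jv_s)\le\|Kf\|^2+2g_f(1)+2g_f(s).
\]
Along some sequence $s\to\infty$, the vectors $v_s$ are bounded in $V$. So $Kf\in V$.

(2) By \eqref{cross1} and \eqref{dJ}, the functional $y\mapsto\langle Jy,f\rangle$ is $V$-bounded
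if and only if $y\mapsto\langle\Lambda y,Kf\rangle$ is. This is the case if $Kf\in V$. Conversely,
if it is the case, the Lax-Milgram theorem gives $w\in V$ with
$\langle\Lambda y,Kf\rangle=\ell(y,w)=\langle\Lambda y,w\rangle$ for all $y\in D(A_0)$. As
$\Lambda$ is surjective, $Kf=w$.
\end{proof}

\begin{theorem}\label{thm-forms}
For a regular dissipative system satisfying \eqref{sector}, the following are equivalent.
\begin{enumerate}
\item There is a weakly radial model over $\cX$.
\item There is a Hilbert model over $\cX$ in Weierstra\ss{} form of degree $1$.
\item $E-A$ is coercive on the consistent states, that is,
\[
 \|x\|^2\le c\,\Re\langle(E-A)x,x\rangle\qquad\text{for all }x\in D(A)\text{ with }Ax\in\Gamma\cX_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{J}, statement (3) says that $\|Jy\|\le c\|y\|_V$ on $D(A_0)$. Clearly (2) implies (1).

Assume (1). By Theorem \ref{thm-degree}(1), every $g_f$ is bounded on $[1,\infty)$. By
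Lemma \ref{lem-forms}, the set $\{Jy:y\in D(A_0),\ \|y\|_V\le1\}$ is weakly bounded. It is
therefore bounded, which is (3).

Assume (3). Then $J$ extends boundedly to $V$, and $K\cX\subset V$ by Lemma \ref{lem-forms}(2).
For $y\in V$ and $\Re\lambda>0$, the vector $w=y-\lambda(\lambda+\Lambda)^{-1}y$ satisfies
$\lambda\|w\|^2+\ell(w,w)=\ell(y,w)$. Hence $\|\lambda(\lambda+\Lambda)^{-1}\|_{\cL(V)}\le c$.
Since $D(A_0^2)$ is dense in $V$, the semigroup restricts to an analytic $C_0$-semigroup on $V$.
Theorem \ref{thm-degree}(3) with $\cY=V$ gives (2).
\end{proof}

Coercivity on the whole state space is a familiar sufficient condition in the variational theory
of degenerate equations; see \cite{FY} and \cite[Section 2.1]{ABJM}. In the setting of
Theorem \ref{thm-forms} it is needed only on the consistent states, and there it is also necessary.

\begin{example}\label{ex-diag}
Let $1\le\kappa_n\le n$, and put $a_n=n/\kappa_n$ and $b_n=n/\kappa_n^2$. On
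$\ell^2(\mathbb N;\mathbb C^2)$ consider
\[
 E=\bigoplus_{n\ge1}\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
 A=\bigoplus_{n\ge1}\begin{bmatrix}0&-a_n\\a_n&-b_n\end{bmatrix},
\]
with the maximal domain. The operator $A$ is dissipative. The blocks of $(E-A)^{-1}$ are
\[
 \frac1{b_n+a_n^2}\begin{bmatrix}b_n&-a_n\\a_n&1\end{bmatrix},
\]
and they are uniformly bounded because $a_n\ge1$. So the system is regular dissipative. Here
$\cX_0\cong\ell^2$, $(A_0y)_n=-ny_n$ and $(Jy)_n=(y_n,\kappa_ny_n)$.

The choice $\kappa_n=n^\alpha$ realizes any order $\alpha\in[0,1]$. For $\alpha>0$ the system is
not weakly radial on the original space, by Theorem \ref{thm-original}. By
Theorem \ref{thm-forms}, a radial model over $\cX$ exists exactly when $\kappa_n=O(\sqrt n)$.
The sequences $\kappa_n=\sqrt n$ and $\kappa_n=\sqrt{n(1+\log n)}$ show that both outcomes occur
at $\alpha=1/2$.
\end{example}

\begin{rem}
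Neither $\cF=\cX$ nor (H4) can be omitted from Theorem \ref{thm-threshold}(2). For the first,
apply Theorem \ref{thm-degree}(4) to Example \ref{ex-diag} with $\alpha=1$. For the second, take
\cite[Example 15]{ABJM}, where
\[
 E=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad A=\begin{bmatrix}A_d&I\\-A_d&I\end{bmatrix}
\]
and $A_d$ is the Dirichlet Laplacian on $(0,1)$. Assumptions (H1)--(H3) hold with $\cF=\cX$, and
$A_0=2A_d$, $Jy=(y,A_dy)$, so that $\alpha=1$. However, $K(f_1,f_2)=(I-2A_d)^{-1}(f_1-f_2)$
belongs to $D(A_0)$. Hence Theorem \ref{thm-degree}(3) applies with $\cY=D(A_0)$.
\end{rem}

\section{The Linearized Navier-Stokes Equations}\label{sec-ns}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and let $\nu>0$
and $b\in W^{1,\infty}(\Omega;\mathbb R^d)$. We consider
\[
 \partial_tu=\nu\Delta u-(b\cdot\nabla)u-(u\cdot\nabla)b-\omega u-\nabla q+f_1,\qquad
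 \dv u=f_2,\qquad u|_{\partial\Omega}=0 .
\]
The term $-\omega u$ only translates the variable $s$, so it has no effect on radiality. We take
$\omega$ so large that the form
\[
 a(u,v)=\int_\Omega\nu\nabla u:\nabla\bar v+\bigl((b\cdot\nabla)u+(u\cdot\nabla)b+\omega u\bigr)\cdot\bar v\,d\xi
\]
is coercive on $H_0^1(\Omega)^d$. Let $L_0^2(\Omega)$ be the space of square-integrable functions
with mean zero. On $\cX=L^2(\Omega)^d\times L_0^2(\Omega)$ define $E(u,q)=(u,0)$ and
\[
 A(u,q)=\bigl(\nu\Delta u-(b\cdot\nabla)u-(u\cdot\nabla)b-\omega u-\nabla q,\ -\dv u\bigr).
\]
The domain consists of all $(u,q)\in H_0^1(\Omega)^d\times L_0^2(\Omega)$ for which the first
component lies in $L^2(\Omega)^d$. On this domain,
\begin{equation}\label{nsform}
 \langle A(u,q),(u,q)\rangle=-a(u,u)+2i\Im\langle q,\dv u\rangle,
\end{equation}
so $A$ is dissipative. Since $a$ is coercive and $\dv:H_0^1(\Omega)^d\to L_0^2(\Omega)$ is
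surjective, $E-A$ is boundedly invertible \cite[Chapter I, Sections 2 and 4]{GiR}. The system is
therefore regular dissipative.

\begin{theorem}\label{thm-ns}
Let $\phi\in L_0^2(\Omega)$ satisfy $\int_\Omega\xi\,\phi(\xi)\,d\xi\ne0$. Write
$(u_s,q_s)=(sE-A)^{-1}(0,\phi)$ and $\gamma(s)=\langle q_s,\phi\rangle$. Then there is $m\ge0$
such that
\begin{equation}\label{growth}
 \gamma(s)/s\to m\qquad\text{and}\qquad\Re\gamma(s)-ms\to+\infty\qquad\text{as }s\to\infty .
\end{equation}
Consequently, there is no weakly radial pencil $(\widehat E,\widehat A)$ between Banach spaces for which
\[
 \gamma(s)=x'\bigl((s\widehat E-\widehat A)^{-1}z\bigr)\qquad\text{for all large }s,
\]
with a vector $z$ and a bounded functional $x'$. In particular, there is no weakly radial model
over any forcing space that contains $(0,\phi)$.
\end{theorem}

\begin{proof}
We identify $(u,0)$ with $u$. Here $\Gamma=E$ and $D=\{(u,q)\in D(A):\dv u=0\}$, so $\cX_0$
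contains all divergence-free test fields. By \eqref{J} and \eqref{nsform}, every $y\in D(A_0)$ is
a divergence-free field in $H_0^1(\Omega)^d$, and $\langle\Lambda y,y\rangle=\|y\|^2+a(y,y)$.
Hence \eqref{sector} holds, and
\[
 V\subset\{v\in H_0^1(\Omega)^d:\dv v=0\}.
\]

Let $f=(0,\phi)$ and $m=\langle Mf,f\rangle=\|Nf\|^2$. Since $\gamma(s)=\langle H(s)f,f\rangle$,
we have $\gamma(s)/s\to m$ and $\Re\gamma(s)-ms=g_f(s)$. Suppose that $g_f(s)$ does not tend to
$+\infty$. Then $Kf\in V$ by Lemma \ref{lem-forms}(1). The field $w=Nf=u_1-Kf$ therefore satisfies
\[
 w\in H_0^1(\Omega)^d,\qquad \dv w=\phi,\qquad w\perp\cX_0 .
\]
Testing against $(\partial_j\psi)e_i-(\partial_i\psi)e_j$, with $\psi\in C_c^\infty(\Omega)$,
gives $\partial_iw_j=\partial_jw_i$. Given $j$, choose $i\ne j$. Integration by parts produces no
boundary terms, so
\[
 \int_\Omega\xi_j\phi=-\int_\Omega w_j=\int_\Omega\xi_i\,\partial_iw_j
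 =\int_\Omega\xi_i\,\partial_jw_i=0 .
\]
This contradicts the assumption on $\phi$ and proves \eqref{growth}.

By \eqref{growth}, $\gamma$ is not the sum of a polynomial and a bounded function on any
half-line. The remaining statements follow from Lemma \ref{lem-poly}.
\end{proof}

We may take $\phi\in C_c^\infty(\Omega)$, for instance one smooth source and one smooth sink.
Thus the theorem excludes every choice of Banach spaces in which mean-zero test functions are
admissible divergence data and the pressure is a distribution depending continuously on the state.
Failure of the natural pressure estimate in the particular norm of $L^2$ is known \cite{To}.
The obstruction here does not depend on the norms, and it persists under approximation.

\begin{cor}
Let $(E_n,A_n)$ be weakly $p$-radial pencils between Banach spaces, with $p$ and the radiality
constants independent of $n$. Let $z_n$ be vectors and $x_n'$ bounded functionals such that
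$\sup_n\|x_n'\|\,\|(\sigma E_n-A_n)^{-1}\|\,\|z_n\|<\infty$ for some large $\sigma$. Then
$\gamma_n(s)=x_n'((sE_n-A_n)^{-1}z_n)$ cannot converge, for all large $s$, to the function
$\gamma(s)$ of Theorem \ref{thm-ns}.
\end{cor}

\begin{proof}
By Lemma \ref{lem-poly}, there are polynomials $P_n$ of degree at most $p$ with
$|\gamma_n-P_n|\le c$ on $[\sigma,\infty)$. If $\gamma_n(s)\to\gamma(s)$ for large $s$, the
sequence $(P_n)$ is bounded at $p+1$ points, so a subsequence converges to a polynomial $P$.
Then $|\gamma-P|\le c$ for large $s$, contrary to \eqref{growth}.
\end{proof}

\begin{rem}
Radiality of degree one has been obtained for a reformulation of these equations
\cite[Section 5.2]{SF}. By Theorem \ref{thm-ns}, a radial formulation has to restrict the
divergence data or give up the pressure. A restriction does suffice. Let
$W=\{w\in(H^2\cap H_0^1)(\Omega)^d:w\perp\cX_0\}$ and $\cF=L^2(\Omega)^d\times\dv W$, with the
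quotient norm on the second factor. Then (H3) holds. For $f=(f_1,\dv w)$ with $w\in W$, the
difference $f-(E-A)(w,0)$ lies in $\ran E$. So \eqref{basic} gives $Kf\in D(A_0)$ and $Nf=w$.
By Theorem \ref{thm-degree}, there is a Hilbert model over $\cF$ in Weierstra\ss{} form of degree
$1$. There is none of degree $0$, since $W$ contains the gradients of test functions.
\end{rem}

\section{Conclusion}

Once the forcing terms are specified, the existence of Banach spaces on which a DAE is in
Weierstra\ss{} form is decided by its step responses. Under (H1)--(H3), a degree greater than one
is never needed, and no bound on the reconstruction operator is required if the constraints are
not forced. For regular dissipative systems with arbitrary forcing, reconstruction of order below
$1/2$ is sufficient for radiality on suitable Hilbert spaces, while order above $1/2$ rules out
every weakly radial model. These results answer the two questions raised in the conclusion of
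\cite{ABJM}. They also show that radiality theory cannot cover the linearized Navier-Stokes
equations with no-slip walls, general divergence data and the pressure as a state variable.

One point is left open. If $\alpha=1/2$ and \eqref{sector} fails, then
Theorems \ref{thm-general} and \ref{thm-index} still give exact criteria in terms of the resolvent,
but we have no criterion for a Hilbert model in terms of $J$ and $A_0$ alone.

\begin{thebibliography}{99}

\bibitem{ABJM} A.~Alalabi, L.~Bociu, B.~Jacob, and K.~Morris, ``On solvability of irregular
infinite-dimensional differential-algebraic equations,'' arXiv:2611.12721, 2026.

\bibitem{ANS} W.~Arendt, F.~Neubrander, and U.~Schlotterbeck, ``Interpolation of semigroups and
integrated semigroups,'' \emph{Semigroup Forum}, vol.~45, pp.~26--37, 1992.

\bibitem{BB} J.~S. Baras and R.~W. Brockett, ``$H^2$-functions and infinite-dimensional
realization theory,'' \emph{SIAM J. Control}, vol.~13, pp.~221--241, 1975.

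\bibitem{ESV} A.~F.~M. ter Elst, M.~Sauter, and H.~Vogt, ``A generalisation of the form method
for accretive forms and operators,'' \emph{J. Funct. Anal.}, vol.~269, pp.~705--744, 2015.

\bibitem{EJM} M.~Erbay, B.~Jacob, and K.~Morris, ``On the Weierstra\ss{} form of infinite
dimensional differential algebraic equations,'' arXiv:2402.17560, 2024.

\bibitem{EJMRT} M.~Erbay, B.~Jacob, K.~Morris, T.~Reis, and C.~Tischendorf, ``Index concepts for
linear differential-algebraic equations in finite and infinite dimensions,'' arXiv:2401.01771, 2024.

\bibitem{FY} A.~Favini and A.~Yagi, \emph{Degenerate Differential Equations in Banach Spaces}.
Marcel Dekker, 1999.

\bibitem{GR} H.~Gernandt and T.~Reis, ``A pseudo-resolvent approach to abstract
differential-algebraic equations,'' arXiv:2312.02303, 2023.

\bibitem{GiR} V.~Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier-Stokes
Equations}. Springer, 1986.

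\bibitem{Ha} M.~Haase, \emph{The Functional Calculus for Sectorial Operators}. Birkh\"auser, 2006.

\bibitem{JM} B.~Jacob and K.~Morris, ``On solvability of dissipative partial
differential-algebraic equations,'' arXiv:2204.10599, 2022.

\bibitem{K61} T.~Kato, ``Fractional powers of dissipative operators,'' \emph{J. Math. Soc. Japan},
vol.~13, pp.~246--274, 1961.

\bibitem{Kbook} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.

\bibitem{MZ} V.~Mehrmann and H.~Zwart, ``Abstract dissipative Hamiltonian differential-algebraic
equations are everywhere,'' arXiv:2311.03091, 2023.

\bibitem{RT} T.~Reis and C.~Tischendorf, ``Frequency domain methods and decoupling of linear
infinite dimensional differential algebraic systems,'' \emph{J. Evol. Equ.}, vol.~5,
pp.~357--385, 2005.

\bibitem{Sa} D.~Salamon, ``Realization theory in Hilbert space,'' \emph{Math. Systems Theory},
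vol.~21, pp.~147--164, 1989.

\bibitem{St} O.~J. Staffans, ``Passive and conservative continuous-time impedance and scattering
systems. Part I: Well-posed systems,'' \emph{Math. Control Signals Systems}, vol.~15,
pp.~291--315, 2002.

\bibitem{SF} G.~A. Sviridyuk and V.~E. Fedorov, \emph{Linear Sobolev Type Equations and Degenerate
Semigroups of Operators}. VSP, 2003.

\bibitem{To} P.~Tolksdorf, ``The Stokes resolvent problem: Optimal pressure estimates and remarks
on resolvent estimates in convex domains,'' arXiv:1911.06231, 2019.

\bibitem{Tr} S.~Trostorff, ``Semigroups associated with differential-algebraic equations,''
arXiv:1905.11197, 2019.

\end{thebibliography}
\end{document}
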